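# A short proof of the inference regret guarantees for Gaussian process bandits with exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim, Hong and Lee recently bounded the inference regret of any noisy Bayesian optimization procedure that occasionally explores. Their analysis rests on a bound for the posterior variance in terms of the fill distance. It imports a sampling inequality, a Gagliardo–Nirenberg inequality, an estimate for random fill distances, a confidence sequence, and information gain bounds. We prove both their variance theorem and their regret theorem without any of these. The variance bound follows from a two-point inequality and the pigeonhole principle. The regret bound then follows from a second-moment computation. The conclusions are slightly stronger: they hold in expectation, need only finite noise variance, and carry no logarithmic factor for Matérn kernels.

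## 1 Introduction

A Bayesian optimization (BO) procedure queries an unknown function, fits a Gaussian process (GP) surrogate, and finally recommends one point. The suboptimality of that point is its *inference regret*. Kim, Hong and Lee [1] showed that this regret can be controlled for an arbitrary acquisition function, provided that some rounds are spent on farthest-point or random queries. They first bound the posterior variance by the fill distance of the queries [1, Theorem 1], and then deduce the regret bound [1, Theorem 4].

Their proof, the only one we know for these statements, delegates most of its work to five earlier results. The variance theorem combines a fractional-order sampling inequality [2] with a Gagliardo–Nirenberg inequality [3]. The regret theorem adds an estimate for the fill distance of random points [4], a confidence sequence built from martingale mixtures [5], and spectral bounds on the information gain [6]. The last of these assumes uniformly bounded eigenfunctions. Janz, Akhavan and Tsybakov [7] removed that assumption and found the sharp rates, again using a sampling inequality in the Matérn case.

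Two other approaches to the variance are close to ours. The first constructs weights on the scattered queries that reproduce polynomials, and estimates the resulting error in Fourier space [8, 9]. Fan et al. [10, Lemma 2] recently used it with noise. The second counts the queries in a small ball [11]. Counting is more elementary, but the resulting bounds do not benefit from higher smoothness.

**This work.** We show that counting gives the full rate at every smoothness, provided that one counts around a point where the function is largest. A function $g$ in a kernel space $\mathcal H$ of Sobolev order $\tau$ satisfies

$$
|g(x)-g(x')|\le \tfrac12\|g\|_\infty+C\|x-x'\|^{\tau-d/2}\|g\|_{\mathcal H}.
$$

At a maximizer $x$ of $|g|$, the first term on the right can be absorbed. A single nearby query $x'$ at which $g$ is small therefore controls $g$ everywhere, and the pigeonhole principle supplies such a query. No weights are constructed on the queries, and no $L_2$ estimate is needed.

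The individual ingredients are classical. The displayed inequality is of Marchaud type [12], and we prove it by the Fourier–Taylor estimate of [8], applied on a fixed grid. Absorption at a maximizer is the device that the norming-set method applies to polynomials [13; 9, Chapter 3]. Our treatment of the noise is the recursion of Lai and Wei [14], combined with the determinant chain rule used in [15]. Our contribution is the route through these ingredients.

**Contributions.**

- **Posterior variance.** We prove [1, Theorem 1] for every real $\tau>d/2$, uniformly in the nugget, and with no smallness condition on the fill distance. The only fact about Sobolev spaces that we use is their Fourier description.
- **Information gain.** The variance theorem bounds the information gain in a few lines, once a farthest-point design is placed in front of the actual queries. This recovers the Matérn rate of [7] for a fixed nugget.
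- **Inference regret.** We prove [1, Theorem 4] for both kernels and both exploration rules, using only two moments of the noise.

## 2 Background

### 2.1 Problem Statement

Let $\mathcal X\subset\mathbb R^d$ be a compact box with nonempty interior and diameter $D$. In round $t$ the algorithm selects $x_t\in\mathcal X$ and observes $y_t=f(x_t)+\eta_t$. Let $\mathcal F_{t-1}$ be generated by the first $t-1$ rounds together with $x_t$. We assume that

$$
\mathbb E[\eta_t\mid\mathcal F_{t-1}]=0,\qquad \mathbb E[\eta_t^2\mid\mathcal F_{t-1}]\le R^2 .
$$

This includes the i.i.d. $R$-sub-Gaussian noise of [1].

### 2.2 Gaussian Processes

Let $k$ be a kernel on $\mathcal X$ with reproducing kernel Hilbert space $\mathcal H$. Write $K_t=[k(x_i,x_j)]_{i,j\le t}$, $k_t(x)=[k(x_i,x)]_{i\le t}$ and $Y_t=[y_i]_{i\le t}$. For a nugget $\lambda>0$, the posterior mean and variance are

$$
\mu_t(x)=k_t(x)^\top(K_t+\lambda I)^{-1}Y_t,\qquad
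\sigma_t^2(x)=k(x,x)-k_t(x)^\top(K_t+\lambda I)^{-1}k_t(x).
$$

We put $\bar\sigma_t=\sup_{x\in\mathcal X}\sigma_t(x)$. The norm $\|\cdot\|_\infty$ is always taken over $\mathcal X$.

### 2.3 Evaluation Metric

After $T$ rounds the algorithm recommends a maximizer $\hat x_T$ of $\mu_T$. Its inference regret is $I_T=f(x^\star)-f(\hat x_T)$, where $x^\star$ maximizes $f$.

## 3 Exploration Schemes for Bayesian Optimization

### 3.1 The Exploration Scheme

The scheme of [1] fixes probabilities $p_t\in[0,1]$ and tosses independent coins. With probability $p_t$, round $t$ follows an exploration rule. Otherwise it follows an arbitrary acquisition function. The *exploration budget* is $e_T=\sum_{t\le T}p_t$.

### 3.2 Posterior Variance Bound

The *fill distance* of $x_1,\dots,x_n$ is

$$
h_n=\sup_{x\in\mathcal X}\min_{i\le n}\|x-x_i\|.
$$

**Assumption 1.** For some real $\tau>d/2$, the space $\mathcal H$ embeds continuously in $W_2^\tau(\mathcal X^\circ)$, where $\mathcal X^\circ$ is the interior of $\mathcal X$.

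As in [1], the elements of $\mathcal H$ are understood to be continuous on $\mathcal X$. The Matérn kernel of smoothness $\nu>0$ satisfies the assumption with $\tau=\nu+d/2$ [9, Chapter 10]. The squared-exponential (SE) kernel satisfies it with every integer $\tau>d/2$ [16, Theorem 4.48]. Throughout, we write

$$
s=\tau-\frac d2,\qquad a=\frac s\tau=1-\frac d{2\tau}\in(0,1).
$$

**Theorem 1 (Posterior variance and fill distance).** *Under Assumption 1, for all $\lambda>0$, all $n\ge1$ and all $x_1,\dots,x_n\in\mathcal X$,*

$$
\bar\sigma_n^2\lesssim h_n^{2\tau-d}+\lambda^{a}h_n^{da}.
$$

*The implied constant depends only on $\mathcal X$, $k$ and $\tau$.*

This is [1, Theorem 1] without the restriction $h_n\le h_0$. The proof is in Appendix B.

### 3.3 Exploration Strategies

From here on $\lambda$ is fixed. Implied constants may depend on the fixed parameters of the problem, but never on $T$, the schedule, or the acquisition function.

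**Greedy packing.** The exploration query maximizes the distance to the set of all earlier queries. It is arbitrary if there are none.

**Random sampling.** The exploration queries are drawn from a positive density on $\mathcal X$, independently of each other and of the coins. Positive means bounded away from zero. This is automatic for a continuous positive density, and it is implicit in [1], whose Proposition 3 can fail without it.

**Proposition 2 (Posterior variance under exploration).** *Under Assumption 1, with either rule, $\mathbb E\,\bar\sigma_T^2\lesssim e_T^{-a}$ whenever $e_T\ge1$.*

**Remark 1.** The corresponding Matérn bound in [1] loses a logarithm for random sampling, because it passes through the fill distance. The proof in Appendix C counts the random queries directly and avoids this loss.

## 4 Inference Regret Bounds

**Theorem 3 (Inference regret under exploration).** *Suppose that Assumption 1 holds and that $f\in\mathcal H$ with $\|f\|_{\mathcal H}\le B$. With either exploration rule, any acquisition function, and any $T$ such that $e_T\ge1$,*

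$$
\mathbb E\,I_T\lesssim
\begin{cases}
T^{\frac{d}{2(2\nu+d)}}\;e_T^{-\frac{\nu}{2\nu+d}}, & \text{Matérn},\\[4pt]
(1+\log T)^{\frac{d+1}2}\;e_T^{-\frac{1-\varepsilon}{2}}, & \text{SE, for any fixed }\varepsilon\in(0,1).
\end{cases}
$$

*Consequently, for every $\delta\in(0,1)$, with probability at least $1-\delta$ the regret $I_T$ obeys the same bound multiplied by $1/\delta$.*

The proof is in Appendix D.

**Remark 2 (Comparison with the original statement).** Theorem 4 of [1] asserts these rates up to polylogarithmic factors, for fixed $\delta$ and $e_T\to\infty$. It is therefore contained in Theorem 3. The power of $\log T$ in our SE bound is the one that the proof in [1] produces. Both proofs treat one horizon at a time. Remark 3 in Appendix D gives a bound for all horizons simultaneously.

## 5 Conclusion

The guarantees of [1] come down to one geometric fact: if every point has many queries nearby, then the posterior variance is uniformly small. This fact handles both exploration rules. For Matérn kernels it also bounds the information gain, so the statistical part of the proof reduces to expanding a square.

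## Appendix A. Background and Notation

**Fourier form of Assumption 1.** Up to equivalence of norms, $W_2^\tau(\mathcal X^\circ)$ is the space of restrictions of the Fourier-defined Sobolev space $H^\tau(\mathbb R^d)$ [17, Theorems 3.16 and A.4]. So every $g\in\mathcal H$ can be written on $\mathcal X$ as

$$
g(x)=\int_{\mathbb R^d}\hat g(\omega)\,\mathrm e^{i\omega\cdot x}\,d\omega,
\qquad
\int_{\mathbb R^d}|\hat g(\omega)|^2(1+\|\omega\|^2)^\tau\,d\omega\lesssim\|g\|_{\mathcal H}^2. \tag{1}
$$

Since $2\tau>d$, Cauchy–Schwarz shows that $\hat g$ is integrable and that $\|g\|_\infty\lesssim\|g\|_{\mathcal H}$.

**Ridge form of the posterior.** Let $\phi_x=k(x,\cdot)$, and define

$$
A_t=\mathrm{Id}+\frac1\lambda\sum_{i\le t}\phi_{x_i}\otimes\phi_{x_i},
\qquad
\|g\|_t^2=\langle g,A_tg\rangle=\|g\|_{\mathcal H}^2+\frac1\lambda\sum_{i\le t}g(x_i)^2 .
$$

The Woodbury identity gives the usual formulas

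$$
A_t\mu_t=\frac1\lambda\sum_{i\le t}y_i\phi_{x_i},
\qquad
\sigma_t^2(x)=\langle\phi_x,A_t^{-1}\phi_x\rangle=\sup_{\|g\|_t\le1}g(x)^2. \tag{2}
$$

In particular, $\bar\sigma_t\lesssim1$ for all queries and all $\lambda$.

## Appendix B. Proof of Theorem 1

Constants in this appendix depend only on $\mathcal X$, $k$ and $\tau$.

**Lemma 1 (Two-point inequality).** *There is a constant $C$ such that, for all $g\in\mathcal H$ and $x,x'\in\mathcal X$,*

$$
|g(x)-g(x')|\le\tfrac12\|g\|_\infty+C\|x-x'\|^{s}\|g\|_{\mathcal H}.
$$

*Proof.* Fix an integer $q>s$. Lagrange interpolation on a tensor grid gives finitely many nodes $z_j\in\mathcal X$ and polynomials $L_j$ such that $p=\sum_jp(z_j)L_j$ for every polynomial $p$ of degree less than $q$. By uniform continuity, there is $\kappa>0$ such that

$$
\sum_j|L_j(x)-L_j(v)|\le\tfrac12\qquad\text{whenever }x\in\mathcal X,\ v\in\mathbb R^d,\ \|v-x\|\le\kappa .
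$$

Let $x\ne x'$ and $r=\|x-x'\|/\kappa$. If $r>1$, the claim follows from $\|g\|_\infty\lesssim\|g\|_{\mathcal H}$. Otherwise, put $v=x+(x'-x)/r$ and define

$$
\Lambda g=g(x)-g(x')-\sum_j\bigl(L_j(x)-L_j(v)\bigr)\,g\bigl(x+r(z_j-x)\bigr).
$$

The points $x+r(z_j-x)$ lie in $\mathcal X$ by convexity, and $\|v-x\|=\kappa$. So the sum is at most $\frac12\|g\|_\infty$ in absolute value. It remains to show that $|\Lambda g|\lesssim r^s\|g\|_{\mathcal H}$.

If $p$ is a polynomial of degree less than $q$, then $\Lambda p=0$. This is the interpolation formula for $u\mapsto p(x+r(u-x))$, evaluated at $x$ and at $v$. Moreover, the coefficients of $\Lambda$ have absolute sum at most $5/2$, and its points lie within $O(r)$ of $x$. The trivial bound and Taylor's theorem at $x$ therefore give

$$
|\Lambda\,\mathrm e^{i\omega\cdot(\cdot)}|\lesssim\min(1,r\|\omega\|)^q .
$$

By (1), Cauchy–Schwarz, and the substitution $\xi=r\omega$,

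$$
|\Lambda g|^2\lesssim\|g\|_{\mathcal H}^2\int_{\mathbb R^d}\frac{\min(1,r\|\omega\|)^{2q}}{\|\omega\|^{2\tau}}\,d\omega
=r^{2s}\|g\|_{\mathcal H}^2\int_{\mathbb R^d}\frac{\min(1,\|\xi\|)^{2q}}{\|\xi\|^{2s+d}}\,d\xi .
$$

The last integral is finite because $0<s<q$. ∎

**Lemma 2 (Counting).** *Suppose that every point of $\mathcal X$ has at least $m>0$ of the queries $x_1,\dots,x_n$ within distance $\rho$. Then $\bar\sigma_n^2\lesssim\lambda/m+\rho^{2s}$.*

*Proof.* Let $\|g\|_n\le1$, and let $x$ maximize $|g|$. Since $\sum_ig(x_i)^2\le\lambda$, some query $x_i$ within distance $\rho$ of $x$ has $g(x_i)^2\le\lambda/m$. By Lemma 1,

$$
\|g\|_\infty=|g(x)|\le\sqrt{\lambda/m}+\tfrac12\|g\|_\infty+C\rho^s .
$$

Hence $\|g\|_\infty\le2\sqrt{\lambda/m}+2C\rho^s$, and (2) gives the claim. ∎

*Proof of Theorem 1.* Write $h=h_n$ and $\rho=\max\{h,(\lambda h^d)^{1/(2\tau)}\}$. Since $\rho^{2s}=\max\{h^{2\tau-d},\lambda^ah^{da}\}$, we must show that $\bar\sigma_n^2\lesssim\rho^{2s}$. If $\rho>D$, this follows from $\bar\sigma_n\lesssim1$.

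Let $\rho\le D$ and $x\in\mathcal X$. The box $x+(\rho/D)(\mathcal X-x)\subset\mathcal X$ has volume of order $\rho^d$. It is covered by the closed balls of radius $h$ around those queries that lie within $\rho+h\le2\rho$ of $x$. So there are $\gtrsim(\rho/h)^d$ such queries, and Lemma 2 gives

$$
\bar\sigma_n^2\lesssim\lambda h^d\rho^{-d}+\rho^{2s}\le2\rho^{2s}. \qquad∎
$$

## Appendix C. Proof of Proposition 2

We use Chernoff's bound: a sum of independent Bernoulli variables with total mean $b$ falls below $b/2$ with probability at most $\exp(-b/8)$. On the exceptional events below we use $\bar\sigma_T\lesssim1$.

*Greedy packing.* We repeat the standard packing argument [18; 1]. Suppose that $M\ge1$ of the first $n$ queries are greedy. A greedy query at time $2\le t\le n$ is at distance at least $h_{t-1}\ge h_n$ from every earlier query. So the open balls of radius $h_n/2$ around the greedy queries are disjoint. They lie within distance $D$ of $\mathcal X$, and comparing volumes gives $Mh_n^d\lesssim1$. Since $h_n\le D$ and $2\tau-d\ge da$, Theorem 1 yields

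$$
\bar\sigma_n^2\lesssim h_n^{da}\lesssim M^{-a}. \tag{3}
$$

For $n=T$, we have $M\ge e_T/2$ except with probability at most $\exp(-e_T/8)\lesssim e_T^{-a}$. This proves the claim.

*Random sampling.* Divide $\mathcal X$ into $N^d$ congruent boxes, where $N=\lceil e_T^{1/(2\tau)}\rceil$. The number of exploration queries in a given box is a sum of independent Bernoulli variables. Its mean is $\gtrsim e_TN^{-d}$, hence at least $c\,e_T^{a}$ for a constant $c>0$. So every box contains at least $c\,e_T^a/2$ queries, except with probability at most

$$
N^d\exp(-c\,e_T^a/8)\lesssim e_T^{-a}.
$$

Outside this exceptional event, Lemma 2 with $\rho=D/N$ gives $\bar\sigma_T^2\lesssim e_T^{-a}+N^{-2s}\lesssim e_T^{-a}$. ∎

## Appendix D. Proof of the Inference Regret Bound

For any list of queries, put $u_t=\sigma_{t-1}^2(x_t)/\lambda$. Taking successive Schur complements gives the chain rule

$$
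\log\det(I+K_T/\lambda)=\sum_{t\le T}\log(1+u_t). \tag{4}
$$

Let $\Gamma_T$ be the supremum of (4) over all lists of length $T$. It is twice the maximum information gain.

**Lemma 3 (Second moment).** $\ \mathbb E\|\mu_T-f\|_T^2\le B^2+R^2\Gamma_T/\lambda$.

*Proof.* By (2),

$$
S_t:=A_t(\mu_t-f)=-f+\frac1\lambda\sum_{i\le t}\eta_i\phi_{x_i}.
$$

Put $W_t=\|\mu_t-f\|_t^2=\langle S_t,A_t^{-1}S_t\rangle$, so that $W_0\le B^2$. Substitute $S_t=S_{t-1}+\eta_t\phi_{x_t}/\lambda$ and expand. The cross term has conditional mean zero, because $S_{t-1}$, $x_t$ and $A_t$ are $\mathcal F_{t-1}$-measurable. Next, $A_t^{-1}\preceq A_{t-1}^{-1}$. Finally, the Sherman–Morrison formula gives

$$
\frac1\lambda\langle\phi_{x_t},A_t^{-1}\phi_{x_t}\rangle=\frac{u_t}{1+u_t}\le\log(1+u_t).
$$

Therefore

$$
\mathbb E[W_t\mid\mathcal F_{t-1}]\le W_{t-1}+\frac{R^2}{\lambda}\log(1+u_t). \tag{5}
$$

Take expectations, sum over $t$, and use (4). ∎

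**Lemma 4 (Information gain).** *Under Assumption 1, $\Gamma_T\lesssim T^{1-a}$. For the SE kernel, $\Gamma_T\lesssim(1+\log T)^{d+1}$.*

*Proof.* The determinant in (4) does not depend on the order of the points. It does not decrease when points are added, since every term of the sum is nonnegative. Given any $T$ points, we may therefore place in front of them $T$ points produced by greedy packing alone. In the new list, each position $2\le t\le2T$ is preceded by at least $t/2$ greedy points. So $u_t\lesssim t^{-a}$ by (3), and also $u_1\lesssim1$. Hence

$$
\Gamma_T\lesssim\sum_{t\le2T}t^{-a}\lesssim T^{1-a}.
$$

For the SE kernel we split off a low-rank part, as in [6, 7]. After rescaling $\mathcal X$, the lengthscale is $1$ and

$$
k(x,x')=\exp\Bigl(-\frac{\|x\|^2+\|x'\|^2}{2}\Bigr)\sum_{j\ge0}\frac{(x\cdot x')^j}{j!}.
$$

Separating the terms $j<J$ from the others writes $K_T=K'+K''$, with both matrices positive semidefinite. The matrix $K'$ has trace at most $T$. Its rank is at most $J^d$, which bounds the number of monomials of degree less than $J$. The diagonal entry of $K''$ at a point $x$ is at most

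$$
\sum_{j\ge J}\frac{\|x\|^{2j}}{j!}\le2^{-J}\exp(2\|x\|^2)\lesssim2^{-J}.
$$

By concavity of $\log\det$ and $I+K'/\lambda\succeq I$,

$$
\log\det(I+K_T/\lambda)\le\log\det(I+K'/\lambda)+\frac{\operatorname{tr}K''}{\lambda}\lesssim J^d\log(1+T/\lambda)+T2^{-J}.
$$

Take $J=1+\lceil\log_2T\rceil$. ∎

### D.1 Proof of Theorem 3

Since $\mu_T(x^\star)\le\mu_T(\hat x_T)$, formula (2) gives

$$
I_T\le2\|\mu_T-f\|_\infty\le2\,\bar\sigma_T\,\|\mu_T-f\|_T. \tag{6}
$$

By Cauchy–Schwarz, Proposition 2 and Lemma 3,

$$
\mathbb E\,I_T\lesssim e_T^{-a/2}\,(1+\Gamma_T)^{1/2}.
$$

For the Matérn kernel, $a=2\nu/(2\nu+d)$, and we use the first bound of Lemma 4. For the SE kernel, we choose an integer $\tau\ge d/(2\varepsilon)$, so that $a\ge1-\varepsilon$, and use the second bound. Since $I_T\ge0$, Markov's inequality gives the statement in probability. ∎

**Remark 3 (All horizons at once).** Fix $n$. By (5), the process

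$$
W_t+\frac{R^2}{\lambda}\Bigl(\Gamma_n-\sum_{i\le t}\log(1+u_i)\Bigr),\qquad 0\le t\le n,
$$

is a nonnegative supermartingale that dominates $W_t$. Put $\delta_j=\delta/(4(j+1)^2)$ for $j\ge0$. The maximal inequality for nonnegative supermartingales gives $\max_{t\le2^j}W_t\lesssim(1+\Gamma_{2^j})/\delta_j$, except with probability $\delta_j$.

Next apply Proposition 2 and Markov's inequality at the first $T$ with $e_T\ge2^j$. Since $\bar\sigma_T$ is nonincreasing, $\bar\sigma_T^2\lesssim2^{-ja}/\delta_j$ from that time on, except with probability $\delta_j$.

A union bound over $j$, together with (6) and Lemma 4, gives the following. With probability at least $1-\delta$, the regret $I_T$ obeys the bound of Theorem 3, multiplied by $(1+\log T)^2/\delta$, simultaneously for all $T$ with $e_T\ge1$.
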